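# Comparing Data Presentation Schemes and Oracles in Function-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan defined a general notion of data presentation scheme for learning recursive functions. They determined the inclusions between four such schemes: the graph, its complement, the undergraph and the overgraph. We determine the inclusions between all schemes. One scheme is at least as powerful as another iff its data can be effectively translated into those of the other at almost all arguments. We extend this classification to learners with oracles. The extension is complete for all schemes when the oracles are recursively enumerable, and for all oracles when the schemes are Presburger-definable and independent of the argument. In particular, we characterize the order of the inference degrees of standard explanatory function learning for arbitrary oracles. Of the two conjectures of Jain, Martin and Stephan on inference degrees, the first turns out to be true and the second false.

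**Keywords.** Inductive inference; recursion theory; data presentation schemes; oracles; inference degrees.

**Mathematical Subject Classification.** 68Q32; 03D20; 03D30.

## 1 Introduction

In Gold's model of inductive inference [5], a learner reads more and more data about a recursive function $f$ and must eventually settle on one program for $f$. Usually the data are the elements of the graph of $f$. Jain, Martin and Stephan [7] proposed a general notion of a legitimate way to present a function. They studied four instances: the graph ($E$), its complement ($D$), the undergraph ($L$) and the overgraph ($G$). Their main result [7, Theorem 5] is that the only inclusions between distinct criteria among these four are
$$L\subseteq D,\qquad D\subseteq E,\qquad L\subseteq E,\qquad G\subseteq E.$$

Write $U[A]$ for the collection of classes learnable from data of type $U$ with oracle $A$. The general form of the problem is to decide when $U[A]\subseteq V[B]$. The closest earlier results are the following.

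- Adleman and Blum [1] proved that $E[B]$ contains the class of all recursive functions iff $B$ is high. The same holds for $D[B]$, and highness of $B$ is also equivalent to $G[\emptyset]\subseteq D[B]$ [7, Theorems 7 and 8].
- The equality $E[A]=E[\emptyset]$ holds iff $A$ is recursive or has 1-generic degree below the halting problem [4, 13].
- Kummer and Stephan [9] proved that for recursively enumerable (r.e.) $A$ and non-high $B$, the inclusion $E[A]\subseteq E[B]$ holds iff $A\le_T B$.
- Each of $L[A]\subseteq L[B]$ and $G[A]\subseteq G[B]$ implies $A'\le_T B'$ [7, Remark 11].

Two oracles $A,B$ have the same *inference degree* for $U$ if $U[A]=U[B]$. It was conjectured that $D$ has the same inference degrees as $E$ [7, Conjecture 13], and that $L$ and $G$ have the same inference degrees as learning r.e. sets from text [7, Conjecture 14].

The present paper obtains the following results.

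- Without oracles, the inclusion problem is solved for all legitimate schemes, including those that treat different arguments differently (Theorem 6).
- For arbitrary schemes and arbitrary $A$, the inclusion $U[A]\subseteq V[B]$ is characterized whenever $B$ is high or computes no diagonally nonrecursive function. This covers every r.e. set $B$. For definable schemes, which include the four above, no assumption on $B$ is needed (Theorems 11, 17 and 18).
- The first conjecture holds. The criteria $L$ and $G$ have the same inference degrees as each other, but these differ from the degrees of learning r.e. sets (Corollary 19 and Theorem 20).

Even for $U=V=E$, we know of no earlier characterization that applies to all pairs of oracles.

## 2 Learning total functions from arbitrary schemes

Unexplained notation follows Soare [14]. We write $K$ for the halting problem, $REC$ for the class of recursive functions, and $Tot=\{e:\varphi_e\text{ is total}\}$. The function $\varphi_{e,s}$ is the part of $\varphi_e$ computed within $s$ steps. The recursive pairing bijection satisfies $\langle x,y\rangle\ge\max\{x,y\}$.

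A *text* for a set lists exactly the elements of that set, in any order, with repetitions and pauses allowed. The set of elements listed in a sequence $\sigma$ is $\operatorname{cnt}(\sigma)$. An *$A$-recursive learner* is a total $A$-recursive map from finite sequences of data to indices.

The next definition is that of a legitimate scheme in [7], except that the first coordinate $a$ is omitted from the members of $U_{a,b}$.

**Definition 1.** A *scheme* $U$ is a uniformly recursive family of sets $U_{a,b}\subseteq\mathbb N$ such that some algorithm, given $a$ and any text for $U_{a,b}$, converges to $b$. For a function or finite string $f$, put
$$U_f=\{(a,t):a\in\operatorname{dom}(f),\ t\in U_{a,f(a)}\}.$$
A learner *$U$-learns* $f$ if it converges to an index for $f$ on every text for $U_f$. The collection $U[A]$ consists of all $S\subseteq REC$ such that a single $A$-recursive learner $U$-learns every member of $S$.

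A scheme is *stationary* if $U_{a,b}=U_{0,b}$ for all $a,b$. It is *definable* if it is stationary and $\{(b,t):t\in U_{0,b}\}$ is first-order definable in $(\mathbb N,+,<)$.

**Example 2.** *The following four schemes are definable:*
$$E_{a,b}=\{b\},\quad D_{a,b}=\mathbb N\setminus\{b\},\quad L_{a,b}=\{t:t<b\},\quad G_{a,b}=\{t:t>b\}.$$

For every scheme $U$, any finitely many values of $f$ can be found in the limit from a text for $U_f$. Also $U_{a,0}\ne U_{a,1}$. Hence one can compute from $a$ a number $u_a$ and values $lo(a),hi(a)\in\{0,1\}$ with
$$u_a\in U_{a,hi(a)}\setminus U_{a,lo(a)}.\tag{1}$$

**Remark 3.** A sequence $\sigma$ is *stabilizing* for $M$ on $Y$ if $\operatorname{cnt}(\sigma)\subseteq Y$ and $M(\sigma\tau)=M(\sigma)$ whenever $\operatorname{cnt}(\tau)\subseteq Y$. We use three standard facts, the first of which is due to Blum and Blum [2].

- If $M$ $U$-learns $f$, then $M$ has a stabilizing sequence on $U_f$. For every such sequence $\sigma$, the hypothesis $M(\sigma)$ is an index for $f$.
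- If $\sigma$ is stabilizing on $Y$ and $\operatorname{cnt}(\sigma)\subseteq Y_0\subseteq Y$, then $\sigma$ is stabilizing on $Y_0$.
- If $M$ is $B$-recursive, then $B'$ decides, from $\sigma$ and an r.e. index for $Y$, whether $\sigma$ is stabilizing for $M$ on $Y$.

An oracle $B$ is *high* if $K'\le_T B'$, equivalently if $Tot\le_T B'$. It is *DNR* if it computes a total function $d$ with $d(e)\neq\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. By Arslanov's criterion, an r.e. set that is DNR is Turing complete and hence high; see [14].

Besides the Limit Lemma, Post's Theorem and the Recursion Theorem, we use the following two results. A set of strings in $\mathbb N^*$ is *dense* if every string has an extension in it.

- **(F1)** If $B$ is not high, then for every $B$-recursive function $h$ there is a recursive $g$ with $g(m)>h(m)$ for infinitely many $m$ [10].
- **(F2)** If $B$ is neither high nor DNR, then for every uniformly $B$-r.e. family of dense subsets of $\mathbb N^*$, some recursive function has an initial segment in each member of the family.

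Statement (F2) says that no $B$-effectively meager set contains all recursive functions. It combines a theorem of Rupprecht [12, Corollary VI.12] with one of Kjos-Hanssen, Merkle and Stephan [8, Theorem 5.1]; see also [3, Theorem 4.2].

## 3 The Basic Relationships

The inclusions in [7] are proved by translating one kind of data into another. The following uniform version of enumeration reducibility turns out to account for all inclusions between schemes.

**Definition 4.** Write $U\le_B V$ if there are a number $n$ and a $B$-r.e. set $\Gamma$ of triples $(a,F,t)$, with $F$ a finite set, such that for all $a\ge n$ and all $b,t$,
$$t\in U_{a,b}\iff\exists F\subseteq V_{a,b}\ [(a,F,t)\in\Gamma].$$
Write $U\le V$ for $U\le_\emptyset V$.

**Proposition 5.** *If $U\le_B V$, then $U[B]\subseteq V[B]$.*

**Proof.** Let $n$ and $\Gamma$ be as in Definition 4, and let $M$ witness $S\in U[B]$. Given a text $T$ for $V_f$ and a string $\rho$ of length $n$, form a text $T_\rho$ as follows. It lists $U_\rho$, together with all $(a,t)$ such that $a\ge n$ and $(a,F,t)\in\Gamma$ for some $F$ with $\{a\}\times F\subseteq\operatorname{cnt}(T)$. By inserting pauses, we arrange that the first $s$ entries of $T_\rho$ are computed with oracle $B$ from $\rho$ and the first $s$ entries of $T$.

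At stage $s$, the new learner takes its current guess $\rho$ for $f{\restriction}n$ and runs $M$ on the first $s$ entries of $T_\rho$. The guess is eventually correct, and $T_{f\restriction n}$ is a text for $U_f$. So this learner $V$-learns $S$. □

The next theorem gives the converse. Its witness class combines self-describing functions with finite variants of a fixed function, as in the non-union theorem [2]. The additional ingredient is that arguments of one parity select which data are tested at arguments of the other parity.

**Theorem 6.** *For all schemes $U$ and $V$,*
$$U[\emptyset]\subseteq V[\emptyset]\iff U\le V.$$
*More generally, if $B$ is neither high nor DNR, then $U[\emptyset]\subseteq V[B]$ iff $U\le_B V$.*

**Proof.** Proposition 5 gives one direction. For the other, assume $U[\emptyset]\subseteq V[B]$, and take $u_a$, $lo$ and $hi$ from (1). Fix $r\in\{0,1\}$. We construct a translation for almost all arguments of parity $r$.

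*The witness class.* A *test* is a pair $(a,t)$ with $a\ge1$ and $a\equiv r\pmod 2$. Its *flag* is
$$p(a,t)=2\langle a,t\rangle+r+1.$$
Distinct tests have distinct flags, no flag has parity $r$, and $p(a,t)>\max\{a,t\}$. A test $(a,t)$ with flag $p$ is an *alarm* of $f$ if both $(a,t)$ and $(p,u_p)$ belong to $U_f$.

For a nonempty string $\rho$, let $\rho^*$ be the function that extends $\rho$ by $\rho^*(x)=lo(x)$ for $x\ge|\rho|$. If $f$ extends $\rho$, then the alarms of $\rho^*$ are exactly the alarms of $f$ with flag below $|\rho|$. Call $\rho$ *quiet* if $\rho^*$ has no alarm. The following properties are immediate.

- Quietness is decidable, and every string of length 1 is quiet.
- If $\rho$ is quiet, then so are its nonempty prefixes and its extension by $lo(|\rho|)$.
- A function has no alarm iff all its nonempty initial segments are quiet.

Let $S$ consist of the recursive functions $f$ of the following two kinds:

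1. $f$ has no alarm and $\varphi_{f(0)}=f$;
2. $f$ has exactly one alarm $(a,t)$, and $f(x)=lo(x)$ for all $x>p(a,t)$.

A $U$-learner for $S$ outputs its guess for $f(0)$ until the data reveal an alarm $(a,t)$. From then on it outputs a canonical index for $\rho^*$, where $\rho$ is its guess for $f{\restriction}(p(a,t)+1)$. Thus $S\in U[\emptyset]$, and some $B$-recursive $M$ $V$-learns $S$.

*A final pair exists.* Call $(\rho,\sigma)$ *final* if $\rho$ is quiet, $\operatorname{cnt}(\sigma)\subseteq V_\rho$, and $M(\sigma\tau)=M(\sigma)$ whenever $\operatorname{cnt}(\tau)\subseteq V_{\rho'}$ for a quiet $\rho'$ extending $\rho$. Suppose that no pair is final.

For each $e$, define a map $\pi_e$ from $\mathbb N^*$ to quiet strings. It sends the empty string to $(e)$. If $\pi_e(\nu)=\rho$, then $\pi_e(\nu y)$ is $\rho y$ if that string is quiet, and is $\rho\,lo(|\rho|)$ otherwise.

Let $C_{e,\sigma}$ be the set of all $\nu$ such that $\rho=\pi_e(\nu)$ satisfies both of the following:

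- all pairs in $\sigma$ have first coordinate below $|\rho|$;
- either $\operatorname{cnt}(\sigma)\not\subseteq V_\rho$, or $M(\sigma\tau)\ne M(\sigma)$ for some $\tau$ with $\operatorname{cnt}(\tau)\subseteq V_\rho$.

These sets are uniformly $B$-r.e. To see that they are dense, first extend a given string to a $\nu$ that satisfies the first condition, and put $\rho=\pi_e(\nu)$. If $\operatorname{cnt}(\sigma)\not\subseteq V_\rho$, then $\nu\in C_{e,\sigma}$. Otherwise some quiet extension $\rho\eta$ witnesses that $(\rho,\sigma)$ is not final. Then $\pi_e(\nu\eta)=\rho\eta$, so $\nu\eta\in C_{e,\sigma}$.

By (F2), some recursive $h$ has an initial segment in every $C_{e,\sigma}$. The functions $f_e=\bigcup_m\pi_e(h{\restriction}m)$ are uniformly recursive, have no alarm and satisfy $f_e(0)=e$. The Recursion Theorem gives an $e$ with $\varphi_e=f_e$, and then $f_e\in S$. By the choice of $h$, no $\sigma$ is stabilizing for $M$ on $V_{f_e}$. This contradicts Remark 3.

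*The translation.* Fix a final pair $(\rho,\sigma)$. For a test $(a,t)$ with $a\ge|\rho|$ and any $b$, let $g=g_{a,b,t}$ agree with $\rho^*$ except that
$$g(a)=b,\qquad g(p(a,t))=hi(p(a,t)).$$
No test with flag below $|\rho|$ is an alarm of $g$, since $\rho$ is quiet. At every remaining flag other than $p(a,t)$, the function $g$ agrees with $lo$. So $(a,t)$ is the only possible alarm of $g$, and it is an alarm iff $t\in U_{a,b}$.

If $t\in U_{a,b}$, then $g_{a,b,t}\in S$, and this function determines $a$ through its unique alarm. Hence there is an $n_r\ge|\rho|$ such that $M(\sigma)$ is not an index for any $g_{a,b,t}$ with $a\ge n_r$ and $t\in U_{a,b}$. We claim that for all tests $(a,t)$ with $a\ge n_r$ and all $b$,
$$t\in U_{a,b}\iff\exists\tau\ [\operatorname{cnt}(\tau)\subseteq V_{g_{a,b,t}}\ \wedge\ M(\sigma\tau)\ne M(\sigma)].\tag{2}$$
If $t\in U_{a,b}$, then $M$ learns $g_{a,b,t}$ and $M(\sigma)$ is a wrong index. So $\sigma$ is not stabilizing on $V_{g_{a,b,t}}$, and $\tau$ exists. If $t\notin U_{a,b}$, then all nonempty initial segments of $g_{a,b,t}$ are quiet, and finality excludes such a $\tau$.

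Let $\Gamma_r$ consist of all $(a,F,t)$, with $(a,t)$ a test and $a\ge n_r$, for which there is a $\tau$ with $M(\sigma\tau)\ne M(\sigma)$ and
$$\operatorname{cnt}(\tau)\subseteq(\{a\}\times F)\cup\{(x,y)\in V_{g_{a,0,t}}:x\ne a\}.$$
This set is $B$-r.e. The functions $g_{a,b,t}$ and $g_{a,0,t}$ agree outside $a$. So by (2), the set $\Gamma_0\cup\Gamma_1$ and the number $\max\{n_0,n_1\}$ witness $U\le_BV$. □

**Example 7.** *Every countable partial order embeds into the inclusion order of the criteria $U[\emptyset]$ with $U$ stationary.*

For a recursive set $X$, let $U^X_{a,b}$ contain the numbers $2t$ with $t<b$, and also $2b+1$ if $b\in X$. If $X\subseteq Y$, then deleting the numbers $2b+1$ with $b\notin X$ shows $U^X\le U^Y$. If $b\in X\setminus Y$, then $U^Y_{a,b}\subseteq U^Y_{a,b+1}$ and $U^X_{a,b}\not\subseteq U^X_{a,b+1}$ for all $a$, which excludes a translation. So $U^X[\emptyset]\subseteq U^Y[\emptyset]$ iff $X\subseteq Y$. The periodic sets form a countable atomless Boolean algebra of recursive sets, and every countable partial order embeds into such an algebra.

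For stationary schemes, consider the continuity condition
$$\forall b\ \forall t\in U_{0,b}\ \exists s\ \forall c\ \big[V_{0,b}\cap[0,s]\subseteq V_{0,c}\Rightarrow t\in U_{0,c}\big].\tag{3}$$

**Proposition 8.** *For definable $U,V$ and any $B$, the conditions $U\le V$, $U\le_BV$ and (3) are equivalent. Hence $U[\emptyset]\subseteq V[\emptyset]$ is decidable from defining formulas for $U$ and $V$.*

**Proof.** Clearly $U\le V$ implies $U\le_BV$. Suppose that $n,\Gamma$ witness $U\le_BV$ and that $t\in U_{0,b}$. Choose $F\subseteq V_{0,b}$ with $(n,F,t)\in\Gamma$. Any upper bound $s$ for $F$ satisfies (3).

Now assume (3). Enumerate the triples $(a,V_{0,b}\cap[0,s],t)$ for all $a$ and all $b,s,t$ that satisfy the subformula $\forall c\,[\ldots]$ of (3). This can be done effectively because Presburger arithmetic is decidable, and the resulting set witnesses $U\le V$. Finally, (3) is itself a sentence of Presburger arithmetic. □

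This recovers [7, Theorem 5]. Condition (3) holds when $V=E$ and when $(U,V)=(L,D)$. It fails for the other pairs of distinct schemes from Example 2:

- For $V=L$ it requires $U_{0,0}\subseteq U_{0,1}$, which fails for $E$, $D$ and $G$.
- For $V=G$ it requires $U_{0,1}\subseteq U_{0,0}$, which fails for $E$, $D$ and $L$.
- For $V=D$ it requires each member of $U_{0,0}$ to lie in $U_{0,c}$ for almost all $c$, which fails for $E$ and $G$.

## 4 Oracles

Only a high oracle can compensate for a failure of (3). The proof adapts that of [7, Theorem 8], which treats $U=G$ and $V=D$.

**Proposition 9.** *If $U$ and $V$ are stationary, (3) fails and $U[\emptyset]\subseteq V[B]$, then $B$ is high.*

**Proof.** Let $b$ and $t\in U_{0,b}$ witness the failure of (3). From $s$ one can compute a $c_s$ with
$$V_{0,b}\cap[0,s]\subseteq V_{0,c_s}\quad\text{and}\quad t\notin U_{0,c_s}.$$
In particular, $c_s\neq b$. Let $s(e,a)$ be the least $s$, if there is one, such that $\varphi_{e,s}(y)$ is defined for all $y<a$. Put $f_e(0)=e$, and for $a\ge1$ put
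$$f_e(a)=\begin{cases}c_{s(e,a)}&\text{if $s(e,a)$ is defined;}\\ b&\text{otherwise.}\end{cases}$$
Each $f_e$ is recursive, since the second case applies either never or from some argument onwards.

For $a\ge1$, the second case applies iff $(a,t)\in U_{f_e}$. So a $U$-learner can find in the limit the number $e$, whether the second case ever applies, and if so where it first applies. This information yields an index for $f_e$. Consequently some $B$-recursive $M$ $V$-learns all $f_e$.

The sets $V_{f_e}$ are uniformly r.e. Indeed, for $a\geq 1$, the pair $(a,y)$ belongs to $V_{f_e}$ iff one of the following holds:

- $s(e,a)$ is defined and $y\in V_{0,c_{s(e,a)}}$;
- $y\in V_{0,b}$ and $\varphi_{e,y}(z)$ is undefined for some $z<a$.

By running $M$ on a recursive text for $V_{f_e}$, the oracle $B'$ computes an index $i(e)$ for $f_e$. Now $e\in Tot$ iff there is no $a\ge1$ with $\varphi_{i(e)}(a)=b$. Hence $Tot\le_TB'$. □

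For high oracles, translations are replaced by a comparison of inclusions between sets of data.

**Definition 10.** Write $U\preceq_BV$ if there is a $B'$-recursive function $n$ such that for all $e\in Tot$, all $a\ge n(e)$ and all $b$,
$$V_{a,b}\subseteq V_{a,\varphi_e(a)}\ \Rightarrow\ U_{a,b}\subseteq U_{a,\varphi_e(a)}.$$

For stationary schemes, taking $\varphi_e$ constant shows that
$$U\preceq_BV\iff\forall b,c\ [V_{0,b}\subseteq V_{0,c}\Rightarrow U_{0,b}\subseteq U_{0,c}].\tag{4}$$

**Theorem 11.** *Let $B$ be high. For all schemes $U,V$ and every oracle $A$, the inclusion $U[A]\subseteq V[B]$ holds iff at least one of the following holds:*

1. *$E\preceq_BV$;*
2. *$U\preceq_BV$ and $A'\le_TB'$.*

*In the first case, $REC\in V[B]$.*

**Proof.** Since $B$ is high, $B'$ decides totality and equality of partial recursive functions.

*Sufficiency.* Let $n$ witness $U\preceq_BV$. Given a recursive $f$, call $e$ *suitable* if
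$$e\in Tot,\qquad V_f\subseteq V_{\varphi_e},\qquad f{\restriction}n(e)=\varphi_e{\restriction}n(e).$$
With oracle $B$ and a text for $V_f$, suitability can be decided in the limit, uniformly in $e$. Here we use that, for total $\varphi_e$, a failure of the middle condition is witnessed by a single datum. Every index for $f$ is suitable, and every suitable $e$ satisfies $U_f\subseteq U_{\varphi_e}$.

In case 1, apply this with $E$ in place of $U$. Every suitable $e$ is then an index for $f$, and the least one can be found in the limit. So $REC\in V[B]$.

In case 2, let $M$ witness $S\in U[A]$, and let $f\in S$. Consider the pairs $(e,\sigma)$ such that

- $e$ is suitable,
- $\sigma$ is stabilizing for $M$ on $U_{\varphi_e}$, and
- $\operatorname{cnt}(\sigma)\subseteq U_f$.

Such a pair exists, with $e$ an index for $f$. The second condition is decidable in $A'$ and hence in $B'$. The third depends on finitely many values of $f$. So a $B$-recursive learner finds the least such pair in the limit from a text for $V_f$.

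Since $\operatorname{cnt}(\sigma)\subseteq U_f\subseteq U_{\varphi_e}$, the sequence $\sigma$ is stabilizing on $U_f$, and $M(\sigma)$ is an index for $f$. This value can also be found in the limit, because $M\le_TB'$. Thus $S\in V[B]$.

*Necessity.* Assume $U[A]\subseteq V[B]$. For $e\in Tot$, let $f_{x,e}$ be $\varphi_e$ with its value at $0$ replaced by $\langle x,e\rangle$. For $a\ge1$, let $f_{x,e}^{a,b}$ be $f_{x,e}$ with its value at $a$ replaced by $b$. Let $w(\sigma)$ be the least positive number exceeding all first coordinates in $\sigma$. By Remark 3, every learner has the following property.

> $(*)$ If $\sigma$ is stabilizing on $V_{f_{x,e}}$, $a\ge w(\sigma)$ and $V_{a,b}\subseteq V_{a,\varphi_e(a)}$, then $\sigma$ is stabilizing on $V_{f^{a,b}_{x,e}}$.

We first show $U\preceq_BV$. Let
$$S_1=\{f_{0,e}:e\in Tot\}\cup\{f_{0,e}^{a,b}:e\in Tot,\ a\ge1,\ U_{a,b}\not\subseteq U_{a,\varphi_e(a)}\}.$$
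A $U$-learner finds $e$ in the limit. It conjectures $f_{0,e}$ unless it has found a datum $(a,t)$ with $a\ge1$ and $t\notin U_{a,\varphi_e(a)}$. In that event it conjectures $f_{0,e}^{a,b}$, where $b$ is its guess for the value at $a$. So $S_1\in U[\emptyset]$, and some $B$-recursive $M_1$ $V$-learns $S_1$.

For $e\in Tot$, use $B'$ to find a stabilizing sequence $\sigma$ for $M_1$ on $V_{f_{0,e}}$, and put $n(e)=w(\sigma)$. Put $n(e)=0$ for $e\notin Tot$. Suppose that $a\ge n(e)$ and $b$ violate the implication in Definition 10. Then $f_{0,e}^{a,b}$ is a member of $S_1$ different from $f_{0,e}$. By $(*)$, $M_1(\sigma)$ is an index for both functions, which is impossible. Hence $U\preceq_BV$.

Now suppose that $E\preceq_BV$ fails. Put $X=\{2y:y\in A'\}\cup\{2y+1:y\notin A'\}$. To obtain $A'\le_TB'$, it suffices to show that $X$ is $B'$-r.e. Let
$$S_2=\{f_{x,e}:x\in X,\ e\in Tot\}\cup\{f_{x,e}^{a,b}:x\notin X,\ e\in Tot,\ a\ge1,\ b\ne\varphi_e(a)\}.$$
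An $A$-recursive $U$-learner finds $x$, $e$ and $X(x)$ in the limit. If $x\notin X$, it also finds the least $a\ge1$ at which the input function differs from $\varphi_e$, and the value there. So $S_2\in U[A]$, and some $B$-recursive $M_2$ $V$-learns $S_2$.

Define a partial $B'$-recursive function $\psi$ as follows. Given $x$ and $e\in Tot$, search for a stabilizing sequence $\sigma$ for $M_2$ on $V_{f_{x,e}}$ with $\varphi_{M_2(\sigma)}=f_{x,e}$. For the first one found, put $\psi(x,e)=w(\sigma)$. The set
$$Y=\{x:\exists e\in Tot\ \exists a,b\ [\psi(x,e){\downarrow}\le a\ \wedge\ b\ne\varphi_e(a)\ \wedge\ V_{a,b}\subseteq V_{a,\varphi_e(a)}]\}$$
is $B'$-r.e.

If $x\in Y\setminus X$, then $(*)$ gives a stabilizing sequence with a wrong hypothesis for the member $f^{a,b}_{x,e}$ of $S_2$. This contradicts Remark 3. If $x\in X\setminus Y$, then $\psi(x,e)$ is defined for all $e\in Tot$. Extended by $0$ outside $Tot$, the function $e\mapsto\psi(x,e)$ witnesses $E\preceq_BV$, contrary to assumption. Hence $X=Y$. □

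## 5 Degrees of Inference

It remains to determine when a non-high oracle can replace another oracle. Identify binary strings with natural numbers, and let $P_A$ be the set of finite initial segments of the characteristic function of $A$.

**Definition 12.** Write $A\trianglelefteq B$ if there is a uniformly $B$-r.e. family $Z_0,Z_1,\ldots$ of supersets of $P_A$ such that every recursive set disjoint from $P_A$ is disjoint from some $Z_i$.

The sets tested against the $Z_i$ are recursive, not $B$-recursive. The idea of testing approximations to $A$ against effectively given sets comes from the theory of 1-generic sets below $K$ [6] and from the analysis of the trivial inference degree [4, 9, 13].

We shall use the following observation twice:
$$P_A\text{ is }\Pi^0_2\text{ in }B\ \Longrightarrow\ P_A\le_TB'.\tag{5}$$
Indeed, a string is in $P_A$ iff all other strings of its length are outside $P_A$. So $P_A$ is also $\Sigma^0_2$ in $B$.

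**Proposition 13.** *If $A\le_TB$, then $A\trianglelefteq B$. If $A\trianglelefteq B$, then $A'\le_TB'$. For high $B$, the conditions $A\trianglelefteq B$ and $A'\le_TB'$ are equivalent.*

**Proof.** If $A\le_TB$, take $Z_i=P_A$ for all $i$.

Let $Z_0,Z_1,\ldots$ witness $A\trianglelefteq B$. Singletons are recursive, so $P_A=\bigcap_iZ_i$, and (5) gives $P_A\le_TB'$. Let $R_e$ be the recursive set of strings $\alpha$ such that the $e$-th oracle machine halts on $e$ within $|\alpha|$ steps, with all queries answered by $\alpha$. Then
$$e\in A'\iff R_e\cap P_A\ne\emptyset,\qquad e\notin A'\iff\exists i\ [R_e\cap Z_i=\emptyset].$$
Both conditions are $B'$-r.e., so $A'\le_TB'$.

Finally, let $B$ be high and $A'\le_TB'$. Call $e$ *good* if $e\in Tot$ and $\varphi_e(\alpha)=1$ for all $\alpha\in P_A$. Goodness is decidable in $B'$, so it has a $B$-recursive approximation. Enumerate $\alpha$ into $Z_{\langle e,s\rangle}$ if $\varphi_e(\alpha)=1$, or if the approximation declares $e$ not good at some stage after $s$. Each of these sets contains $P_A$. If $R$ is recursive and disjoint from $P_A$, take an index $e$ for the characteristic function of its complement. Then $e$ is good, and $Z_{\langle e,s\rangle}$ is disjoint from $R$ for large $s$. □

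**Proposition 14.** *If $A\trianglelefteq B$, then $U[A]\subseteq U[B]$ for every scheme $U$.*

**Proof.** Let $Z_0,Z_1,\ldots$ witness $A\trianglelefteq B$. Let $M=\Phi^A$ witness $S\in U[A]$, where $\Phi$ is an oracle machine, and let $f\in S$.

For each $\sigma$, let $R_\sigma$ be the set of binary strings $\alpha$ for which there is a $\tau$ such that

- $\tau$ has code below $|\alpha|$ and $\operatorname{cnt}(\tau)\subseteq U_f$;
- $\Phi^\alpha(\sigma)$ and $\Phi^\alpha(\sigma\tau)$ halt within $|\alpha|$ steps with different outputs.

The set $R_\sigma$ is recursive because $U_f$ is. It can also be enumerated, uniformly in $\sigma$, from any text for $U_f$. If $\operatorname{cnt}(\sigma)\subseteq U_f$, then
$$\sigma\text{ is stabilizing for }M\text{ on }U_f\iff R_\sigma\cap P_A=\emptyset\iff\exists i\ [R_\sigma\cap Z_i=\emptyset].$$

With oracle $B$ and a text for $U_f$, one can decide in the limit whether a pair $(\sigma,i)$ satisfies $\operatorname{cnt}(\sigma)\subseteq U_f$ and $R_\sigma\cap Z_i=\emptyset$. Some pair does, so the least one can be found in the limit. For this pair, $M(\sigma)$ is an index for $f$. Since $A\le_TB'$ by Proposition 13, a $B$-recursive learner can converge to that index. □

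For the converse we must construct recursive functions that defeat a learner whose oracle is unavailable to the construction. As in earlier work on inference degrees [1, 9], the tool is the relation between highness and domination. We use the following standard consequence of (F1).

**Lemma 15.** *If $B$ is not high and $h\le_TB$, then there is a recursive sequence $1\le n_0<n_1<\cdots$ with $h(n_k)\le n_{k+1}$ for infinitely many $k$.*

**Proof.** We may assume that $h$ is nondecreasing. By (F1), there is a recursive $g$ with $g(m)>h(h(m))$ for infinitely many $m$. We may assume that $g$ is nondecreasing and $g(m)>m$ for all $m$. Put $n_0=1$ and $n_{k+1}=g(n_k)$.

Suppose that $h(n_k)>n_{k+1}$ for almost all $k$. For large $m$, choose $k$ with $n_k<m\le n_{k+1}$. Then
$$h(h(m))\ge h(h(n_k))\ge h(n_{k+1})>n_{k+2}=g(n_{k+1})\ge g(m),$$
which contradicts the choice of $g$. □

**Theorem 16.** *If $B$ is not high and $E[A]\subseteq E[B]$, then $A\trianglelefteq B$.*

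**Proof.** Let $(c,F)\mapsto[c,F]$ be an effective bijection from the pairs consisting of a number and a finite set onto the positive integers. Call $f$ *marked* if, for some $m\ge1$, we have $f(m)=[c,F]$ with $F\cap P_A\ne\emptyset$. Let $S$ consist of

- the unmarked recursive $f$ with $\varphi_{f(0)}=f$, and
- the marked $f$ that are $0$ almost everywhere.

An $A$-recursive learner for $S$ outputs $f(0)$ until it sees that $f$ is marked. Afterwards it outputs a canonical index for the function that has the nonzero values seen so far and is $0$ elsewhere. So $S\in E[A]$, and some $B$-recursive $M$ $E$-learns $S$. For a string $\rho$, write $M(\rho)$ for the output of $M$ on the graph of $\rho$, listed in order.

Call a string $\rho$ of length $n\ge1$ *small* if $\rho(0)\le n$ and, for $1\le m<n$, the value $\rho(m)$ is either $0$ or of the form $[c,F]$ with $c\le m$ and $F\subseteq[0,m)$. There are finitely many small strings of length $n$, and their list is computable from $n$.

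Let $Q(x,n,t)$ be the following statement. First, $x<n$. Second, for every small $\rho$ of length $n$, every $c\le n$ and every $F$ with $x\in F\subseteq[0,n)$, at least one of these holds:

- **(i)** $M(\rho\,[c,F]\,0^j)\ne M(\rho)$ for some $j\ge0$ with $n+1+j\le t$;
- **(ii)** $\varphi_{M(\rho),t}(n)=[c,F]$.

The predicate $Q$ is $B$-recursive, and it remains true when $t$ is increased.

*Claim 1. If $x\in P_A$ and $n>x$, then $Q(x,n,t)$ holds for some $t$.*

For each of the finitely many choices of $\rho,c,F$, the function $\rho\,[c,F]\,0^\infty$ is marked and belongs to $S$. Either $M$ changes its hypothesis after $\rho$ on this function, or $M(\rho)$ is an index for it. Accordingly (i) or (ii) holds for all large $t$.

*Claim 2. Let $R$ be a recursive set disjoint from $P_A$, and let $1\le n_0<n_1<\cdots$ be recursive. Then for almost all $k$, no $x\in R$ satisfies $Q(x,n_k,n_{k+1})$.*

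Put $F_k=R\cap[0,n_k)$. Let $c_k$ be the least $c\le n_k$ such that $[c,F_k]$ differs from all defined values $\varphi_{i,n_{k+1}}(n_k)$ with $i<n_k$. It exists because there are $n_k+1$ candidates and at most $n_k$ are excluded. Define
$$f(n_k)=[c_k,F_k]\ \text{ for all }k,\qquad f(m)=0\ \text{ for all other }m\ge1.$$
By the Recursion Theorem, choose $f(0)$ to be an index for $f$. The function $f$ is unmarked, so $f\in S$, and $M$ converges on $f$ to an index $e$ for $f$.

Let $k$ be so large that $n_k>\max\{e,f(0)\}$ and $M(f{\restriction}m)=e$ for all $m\ge n_k$. Then $\rho=f{\restriction}n_k$ is small. Suppose that $x\in R$ satisfies $Q(x,n_k,n_{k+1})$. Then $x\in F_k$, so (i) or (ii) holds for $\rho,c_k,F_k$ with $t=n_{k+1}$. The strings in (i) are initial segments of $f$, so (i) contradicts the choice of $k$. Since $M(\rho)=e<n_k$, condition (ii) contradicts the choice of $c_k$.

*Claim 3. $P_A\le_TB'$.*

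By (5), it suffices to prove
$$x\in P_A\iff\forall n>x\ \exists t\ Q(x,n,t).$$
Claim 1 gives one direction. Suppose that the right side holds for some $x\notin P_A$. For $n>x$, let $h(n)$ be the least $t$ with $Q(x,n,t)$, and put $h(n)=0$ for $n\le x$. Lemma 15 gives a recursive sequence with $Q(x,n_k,n_{k+1})$ for infinitely many $k$. This contradicts Claim 2 for $R=\{x\}$.

*Construction of the $Z_i$.* Claim 3 allows us to choose one sequence $n_0,n_1,\ldots$ for all members of $P_A$ at once. Let $P_0,P_1,\ldots$ be a $B$-recursive approximation to $P_A$. Let $h(n)$ be the least $t>n$ such that
$$\forall x<n\ [x\notin P_t\ \vee\ Q(x,n,t)].$$
By Claim 1 and the convergence of the approximation, $h$ is a total $B$-recursive function. If $x\in P_A$, then $x\in P_t$ for almost all $t$. Hence $Q(x,n,h(n))$ holds for almost all $n$.

Apply Lemma 15 to $h$, and use the resulting sequence to define
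$$Z_i=\{x:\exists k\ge i\ \ Q(x,n_k,n_{k+1})\}.$$
These sets are uniformly $B$-r.e. Every $x\in P_A$ satisfies $Q(x,n_k,n_{k+1})$ for infinitely many $k$, so each $Z_i$ contains $P_A$. By Claim 2, every recursive set disjoint from $P_A$ is disjoint from some $Z_i$. Thus $A\trianglelefteq B$. □

We can now state the counterpart of Theorem 11.

**Theorem 17.** *Let $B$ be non-high, let $A$ be any oracle, and let $U,V$ be any schemes.*

1. *If $U[A]\subseteq V[B]$, then $A\trianglelefteq B$. In particular, $U[A]\subseteq U[B]$ iff $A\trianglelefteq B$.*
2. *If $B$ is not DNR, or if $U$ and $V$ are definable, then*
$$U[A]\subseteq V[B]\iff U\le_BV\ \text{ and }\ A\trianglelefteq B.$$

**Proof.** Assume $U[A]\subseteq V[B]$. With the notation of (1), associate to each $f$ the function
$$\hat f(\langle x,y\rangle)=\begin{cases}hi(\langle x,y\rangle)&\text{if }f(x)=y;\\ lo(\langle x,y\rangle)&\text{otherwise.}\end{cases}$$
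Indices for $f$ and for $\hat f$ can be computed from each other. A text for $U_{\hat f}$ effectively yields a text for $E_f$, since $f(x)=y$ iff $(m,u_m)\in U_{\hat f}$ for $m=\langle x,y\rangle$. A text for $E_f$ effectively yields a text for $V_{\hat f}$.

So if $S\in E[A]$, then $\{\hat f:f\in S\}$ lies in $U[A]$ and hence in $V[B]$, and therefore $S\in E[B]$. Theorem 16 gives $A\trianglelefteq B$. Together with Proposition 14, this proves part 1.

In part 2, the two conditions give $U[A]\subseteq U[B]\subseteq V[B]$ by Propositions 14 and 5. Conversely, the inclusion gives $A\trianglelefteq B$ by part 1, and it also gives $U[\emptyset]\subseteq V[B]$. Then $U\le_BV$ follows from Theorem 6 if $B$ is not DNR, and from Propositions 9 and 8 if the schemes are definable. □

For the four original schemes, the results combine into one statement, which contains Theorems 5, 7 and 8 of [7].

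**Theorem 18.** *Let $I,J\in\{E,D,L,G\}$, and let $A,B$ be arbitrary oracles. Then $I[A]\subseteq J[B]$ iff at least one of the following holds:*

1. *$B$ is high and $J\in\{D,E\}$;*
2. *$A\trianglelefteq B$, and either $I=J$ or $J=E$ or $(I,J)=(L,D)$.*

**Proof.** For non-high $B$, apply Theorem 17, Proposition 8 and the list that follows Proposition 8.

Let $B$ be high. By (4), $E\preceq_BJ$ iff $J\in\{D,E\}$. For $J\in\{L,G\}$, condition (4) with $\{b,c\}=\{0,1\}$ shows that $I\preceq_BJ$ iff $I=J$. The statement now follows from Theorem 11 and Proposition 13. □

The next result shows that stationary schemes have only two kinds of inference degrees. It proves [7, Conjecture 13].

**Corollary 19.** *Let $U$ be stationary.*

1. *If the sets $U_{0,b}$ are pairwise incomparable under inclusion, then $U[A]\subseteq U[B]$ iff $B$ is high or $A\trianglelefteq B$.*
2. *Otherwise, $U[A]\subseteq U[B]$ iff $A\trianglelefteq B$. This holds iff both $E[A]\subseteq E[B]$ and $A'\le_TB'$.*

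*In particular, $D$ and $E$ have the same inference degrees with the same order, and so do $L$ and $G$.*

**Proof.** For non-high $B$, use Theorem 17(1) and Proposition 13. For high $B$, note that $U\preceq_BU$ always holds, and that by (4), $E\preceq_BU$ holds exactly in the first case. Now use Theorem 11 and Proposition 13. □

Finally, we refute [7, Conjecture 14]. The separating class of sets is a classical one; see [11].

**Theorem 20.** *There is an r.e. set $B$ with $L[B]=L[K]$ and $G[B]=G[K]$, such that some class of r.e. sets is learnable from text with oracle $K$ but not with oracle $B$.*

**Proof.** By the Sacks Jump Theorem, there is a high r.e. set $B$ with $K\not\le_TB$; see [14]. Both $B$ and $K$ are high, and $B'\equiv_TK'$. Proposition 13 gives $K\trianglelefteq B$ and $B\trianglelefteq K$. By Proposition 14, $U[B]=U[K]$ for every scheme $U$.

The class $\{K\cup\{x\}:x\in\mathbb N\}$ is learnable from text with oracle $K$. The learner conjectures $K$ until an element $x\notin K$ appears, and then conjectures $K\cup\{x\}$.

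Suppose that a $B$-recursive $M$ learns this class. The class contains $K$, so $M$ has a stabilizing sequence $\sigma$ on $K$, and $M(\sigma)$ is an r.e. index for $K$ [2]. Then
$$x\notin K\iff\exists\tau\ [\operatorname{cnt}(\tau)\subseteq K\cup\{x\}\ \wedge\ M(\sigma\tau)\ne M(\sigma)].$$
The right side is $B$-r.e. Hence $K\le_TB$, a contradiction. □

## 6 Conclusion

For recursive learners, one presentation of functions is at least as useful as another exactly when its data can be effectively translated into those of the other at almost all arguments. With oracles, two cases arise. A high oracle needs no translation, and the outcome depends on inclusions between sets of data and on Turing jumps. A non-high oracle $B$ can replace $A$ exactly when $A\trianglelefteq B$, whichever scheme is used.

The difference from learning r.e. sets has a simple source. The data set $U_f$ of a recursive function is always recursive, and the simulation in Proposition 14 relies on this.

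One case of the general problem is not settled here: $B$ is DNR but not high, and $U,V$ are distinct schemes that are not both definable. In that case $A\trianglelefteq B$ is necessary for $U[A]\subseteq V[B]$, and it is sufficient together with $U\le_BV$. We do not know whether $U\le_BV$ is necessary. It would also be of interest to find corresponding classifications for behaviourally correct learning and for teams.
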